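# How long should a known cure stay at risk? The maximum likelihood product-limit estimator when cure status is partially known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beran's estimator removes a subject known to be cured from the risk set at the censoring time. The estimator of Safari, López-de-Ullibarri and Jácome never removes such a subject. We determine what maximum likelihood does when the probability that a cure has been recognized is an unknown nondecreasing function of follow-up time. The answer is a product-limit estimator whose risk set has an explicit min–max formula and is computed by one isotonic regression. The same reduction solves the likelihood problem of the survival–sacrifice model. For the cure model we derive the limit law, with no smoothness in time of the recognition probability. Asymptotically, maximum likelihood is never better than ignoring the known cures. When recognition is completely at random, its limit is non-Gaussian and it loses at least half of what could be gained by knowing this. A simple alternative gains exactly half, and is asymptotically no worse than Beran's estimator, uniformly over monotone recognition probabilities bounded away from one.

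## 1 Introduction

Cure models describe populations in which some subjects will never experience the event. Censoring usually hides who these subjects are. Sometimes, however, an examination at the last visit establishes that a censored subject is cured. An estimator of the survival function must then decide how to count this subject at later times.

Laska and Meisner (1992) treated cures that become known at a fixed threshold. Betensky and Schoenfeld (2001) allowed a random, observed time of recognition; see Karakatsoulis (2024) for regression models and a review. Safari, López-de-Ullibarri and Jácome (2021), henceforth SLJ, considered known cures for whom only the censoring time is recorded. They modified the estimator of Beran (1981) by keeping these subjects at risk forever, and derived the modification by maximum likelihood.

Their likelihood is the one obtained by profiling out a completely unrestricted recognition probability, and under their sampling scheme its maximizer is inconsistent (Proposition 1). Yet both the threshold mechanism and the constant probability of their simulations are nondecreasing in follow-up time. We ask how long a known cure stays at risk once this restriction is imposed, and whether the resulting estimator is worth using.

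The monotone model is a competing risks model in which one cause is observed exactly and the other only through its current status. This data structure appears in Jewell, van der Laan and Henneman (2003). Reversing the monotonicity gives the survival–sacrifice model. Its likelihood has been maximized by iterative schemes (Dinse and Lagakos, 1982; Turnbull and Mitchell, 1984; van der Laan, Jewell and Peterson, 1997) and by interior point methods (Gomes, Groeneboom and Wellner, 2019). Van der Laan et al. (1997) and van der Laan and Jewell (2003) showed that the Kaplan–Meier estimator is efficient at many continuous laws in such models. The former also reported that maximum likelihood is asymptotically equivalent to it, but does worse in simulations. We know of no explicit solution of either likelihood problem, and of no limit theory at laws where the monotonicity constraint is active. Constant recognition probability is such a law.

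Some ingredients have precedents. Dykstra (1982) obtained product-limit estimators with shifted risk sets under stochastic ordering. Concave majorants of Brownian bridges govern Grenander-type estimators on flat stretches (see Beare and Fang, 2017). Stochastic improvement by truncation is classical in order-restricted inference (Kelly, 1989).

Section 2 gives the estimator, its limit law and the comparison with Beran's estimator. Section 3 treats the survival–sacrifice model. Examples and a discussion follow in Sections 4 and 5. Assumptions and proofs are in the Appendix.

## 2 Mixture cure model with monotone recognition of cure

### 2.1 Model notation

The survival time $Y\in(0,\infty]$ and the finite censoring time $C$ are independent given a covariate $X$. Put $T=\min(Y,C)$, $\delta=\mathbf 1(Y\le C)$ and $\nu=\mathbf 1(Y=\infty)$, and let $\xi$ indicate that the cure status is known. The data are $n$ independent copies of $(X,T,\delta,\xi\nu)$.

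All population quantities are conditional on $X=x$, and $x$ is suppressed. Thus $S=1-F$ and $\bar G=1-G$ are the survival functions of $Y$ and $C$, and $1-p$ is the cure probability. Define
$$\pi(t)=P(\xi=1\mid \nu=1,C=t),\qquad \kappa(t)=(1-p)\pi(t).$$
We assume that $\pi$ is nondecreasing. Equivalently, $\xi\nu=\mathbf 1(D\le C)$ for an unrecorded recognition time $D$. Here $D=\infty$ for the uncured, $P(D\le t)=\kappa(t)$, and $(Y,D)$ is independent of $C$.

Let $H^1$, $L$ and $U$ be the subdistribution functions of $T$ for events, known cures and the remaining censored subjects. Then
$$dH^1=\bar G\,dF,\quad dL=\kappa\,dG,\quad dU=(S-\kappa)\,dG,\quad J:=1-H^1-U=S\bar G+L. \tag{1}$$
Write $\lambda=L(\infty)$.

Give the observations their Nadaraya–Watson weights at $x$, or weights $1/n$ if there is no covariate. Order the $N$ observations of positive weight as $T_{(1)}<\dots<T_{(N)}$, with weights $w_i$. Write $w_i=e_i+l_i+u_i$, where the only nonzero term is $e_i$ for an event, $l_i$ for a known cure and $u_i$ otherwise. Set
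$$L_i=\sum_{j\le i}l_j,\qquad J_i=1-\sum_{j\le i}(e_j+u_j),\qquad \hat\lambda=L_N=J_N .$$
A fraction with zero numerator is read as zero. Consider the product-limit estimators
$$\prod_{i:\,T_{(i)}\le t}\left\{1-\frac{e_i}{\sum_{j\ge i}w_j+R_{i-1}}\right\}, \tag{2}$$
in which $R_i$ is the mass of past known cures still counted at risk. Beran's estimator $\widehat S^{B}$ has $R_i=0$, and the SLJ estimator $\widehat S^{c}$ has $R_i=L_i$. Apart from terms involving only $G$, the local log-likelihood is
$$\ell(S,\kappa)=\sum_{i=1}^N\{e_i\log(S_{i-1}-S_i)+l_i\log\kappa_i+u_i\log(S_i-\kappa_i)\}, \tag{3}$$
where $1=S_0\ge S_1\ge\dots\ge S_N$.

**Proposition 1.** *If the $\kappa_i$ range freely over $[0,S_N]$, then $\widehat S^c$ maximizes (3). Under Assumptions 1 and 2, for $t\le b$,*
$$\widehat S^c(t)\to\exp\left(-\int_0^t\frac{\bar G\,dF}{S\bar G+L}\right)\quad\text{in probability}.$$
*The limit exceeds $S(t)$ whenever $\int_0^tL\,dF>0$.*

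The discrepancy with the arXiv text of SLJ comes from their display (A3). It factorizes the joint probability of $\{C<t,\xi\nu=1\}$ and $\{Y\ge t\}$, although the first event implies the second. Their estimator is consistent under a different scheme, in which the known cures are the cured subjects with infinite censoring time. We understand their later work (Safari et al., 2022, 2023) to use that scheme, and we claim no priority for this observation.

### 2.2 Maximum likelihood estimator

We now maximize (3) subject to
$$0\le\kappa_1\le\dots\le\kappa_N\le S_N. \tag{4}$$
Assume $\hat\lambda>0$, since otherwise Beran's estimator is the maximizer.

The terms $\log(S_i-\kappa_i)$ couple two monotone sequences. The problem separates if we take as unknown the mass $c_i$ of subjects whose cure was recognized, while under observation, by time $T_{(i)}$. For $L_i\le c\le J_i$, define the concave function
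$$\Psi_i(c)=\int_0^{l_i}\log(c-L_i+s)\,ds+\int_0^{u_i}\log(J_i-c+s)\,ds. \tag{5}$$
Let $\hat c$ maximize $\sum_i\Psi_i(c_i)$ over nondecreasing sequences with $L_i\le c_i\le J_i$. Before the first known cure the $\Psi_i$ are nonincreasing, so we take $\hat c_i=0$ there. Put $\hat c_0=0$ and
$$g_i=\prod_{j\le i}\left(1-\frac{u_j}{J_{j-1}-\hat c_j}\right),\qquad \Pi_i(c)=\prod_{j\le i}\left(1-\frac{u_j}{J_{j-1}-c}\right).$$

**Theorem 1.**

*(i) The maximum of (3) subject to (4) is attained at*
$$\hat S_i=1-\sum_{j\le i}\frac{e_j}{g_{j-1}},\qquad \hat\kappa_i=\sum_{j\le i}\frac{\hat c_j-\hat c_{j-1}}{g_{j-1}},$$
*and the maximizing sequence $(\hat S_i)$ is unique.*

*(ii) The corresponding step function $\widehat S^{ML}$ is the product-limit estimator (2) with*
$$R_i=\inf_{0\le c<\hat\lambda}\ \max_{0\le j\le N}\left\{L_i-c+(c-L_j)\frac{\Pi_i(c)}{\Pi_j(c)}\right\}. \tag{6}$$

*(iii) We have $0\le R_i\le L_i$, and hence $\widehat S^B\le\widehat S^{ML}\le\widehat S^c$.*

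Each $\Psi_i$ depends on one variable and on the data alone. Thus $\hat c$ is found by one run of the pool-adjacent-violators algorithm (Best, Chakravarti and Ubhaya, 2000). This needs at most $N-1$ poolings, each a one-dimensional maximization. A block with level $c\in(0,\hat\lambda)$ satisfies
$$\prod_{j\in\text{block}}\left(1-\frac{l_j}{c-L_{j-1}}\right)=\prod_{j\in\text{block}}\left(1-\frac{u_j}{J_{j-1}-c}\right). \tag{7}$$
In words, recognized and unrecognized subjects have the same estimated probability of crossing the block uncensored.

### 2.3 Asymptotic results

We work on the interval $[0,b]$ of Assumption 1. Let $\tau>b$ be the right endpoint of $G$. The rate $r_n$ is $\sqrt n$ without a covariate, and a multiple of $\sqrt{nh}$ with bandwidth $h$ (Assumption 2).

A *flat* is a maximal open interval $I=(\alpha,\beta)\subset(0,\tau)$, with $\alpha\le b$, on which $\kappa$ is constant and positive. Equip it with the clock
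$$v_I(t)=\int_\alpha^t\left(\frac1\kappa+\frac1{S-\kappa}\right)\frac{dG}{\bar G^2}.$$
The total time $v_I(\beta)$ is finite exactly when $\beta<\tau$.

Define a process $W^\circ$ independently on each flat. In the clock $v_I$, it is a Brownian bridge if $\beta<\tau$ and a Brownian motion if $\beta=\tau$. Let $W^*$ be its least concave majorant on each flat, in the same clock. Both processes are zero off the flats. Finally, put
$$\mathcal If(t)=S(t)\int_0^t f\,\frac{\kappa\,dF}{S^2}.$$

**Theorem 2.** *Under Assumptions 1 and 2 there is a centered Gaussian process $Z^\perp$, independent of $W^\circ$, such that, jointly in $\ell^\infty[0,b]$,*
$$r_n(\widehat S^B-S)\Rightarrow Z^\perp+\mathcal IW^\circ,\qquad r_n(\widehat S^{ML}-S)\Rightarrow Z^\perp+\mathcal IW^*.$$

Maximum likelihood therefore replaces one component of the error of Beran's estimator by the corresponding integral of a concave majorant. The function $\pi$ may have jumps, a singular part and infinitely many flats.

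### 2.4 Effect of using the cure status

Write AMSE for the second moment of the limit law at $t$, and put
$$V(t)=S(t)^2\int_0^t\frac{dF}{S^2\bar G},\qquad \Delta(t)=\operatorname{Var}\mathcal IW^\circ(t).$$
The AMSE of Beran's estimator is $V(t)$. Also, $\Delta(t)>0$ exactly when the flats carry positive $F$-mass in $[0,t]$. Let $\sigma^2(s)=\operatorname{Var}W^\circ(s)$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Corollary 1.** *Let Assumptions 1 and 2 hold and $t\le b$. If $\Delta(t)=0$, in particular if $\pi$ is strictly increasing, then $\widehat S^{ML}(t)-\widehat S^B(t)=o_P(1/r_n)$. Otherwise the limit law of $r_n\{\widehat S^{ML}(t)-S(t)\}$ has mean $\tfrac83\varphi(0)\,\mathcal I\sigma(t)>0$, and*
$$\operatorname{AMSE}\{\widehat S^{ML}(t)\}\ge V(t)+\tfrac12\Delta(t).$$

The known cures can nevertheless be put to use. If $\pi$ were known to be constant, one would set them aside, apply Beran's estimator to the rest, and restore their mass:
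$$\widehat S^0(t)=\hat\lambda+(1-\hat\lambda)\prod_{i:\,T_{(i)}\le t}\left(1-\frac{e_i}{J_{i-1}-\hat\lambda}\right).$$
For every other monotone $\pi$ this estimator is biased downwards. We therefore propose
$$\widehat S^+=\max(\widehat S^B,\widehat S^0).$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $t\le b$ with $F(t)>0$.*

*(i) If $\pi$ is constant on $[0,\tau)$, then*
$$\Delta(t)=\int_0^t\frac{\kappa\{S(s)-S(t)\}^2}{S(s)\{S(s)-\kappa\}}\frac{dG(s)}{\bar G(s)^2}>0.$$
*The AMSE of $\widehat S^0(t)$ is $V(t)-\Delta(t)$, and that of $\widehat S^+(t)$ is $V(t)-\frac12\Delta(t)$.*

*(ii) Otherwise $\widehat S^0(t)$ converges to a value below $S(t)$, and $P\{\widehat S^+(t)=\widehat S^B(t)\}\to1$.*

*(iii) Keep $F$ and $G$ fixed. Replace $\pi$ by any sequence of nondecreasing functions $\pi_n\le1-\varepsilon$, where $\varepsilon>0$, with the bounds of Assumption 2 uniform in $n$. Then, for every $z>0$,*
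$$\limsup_n P\{r_n|\widehat S^+(t)-S(t)|\ge z\}\le P\{|N(0,V(t))|\ge z\}.$$

By (iii), the gain in (i) is not paid for at nearby laws, as it would be for a Hodges-type estimator.

## 3 Extension to the survival–sacrifice model

In a survival–sacrifice experiment, $e_i$ marks a death from the tumor. An unrelated death is marked by $u_i$ if a tumor is found and by $l_i$ if not. Let $\kappa$ and $S$ be the survival functions of tumor onset and of death from the tumor. The log-likelihood is again (3), but (4) becomes
$$\kappa_1\ge\dots\ge\kappa_N\ge0,\qquad \kappa_i\le S_i\ \text{ for all } i. \tag{8}$$

**Theorem 4.** *Let $\hat c$ maximize $\sum_i\Psi_i(c_i)$ over nonincreasing sequences with $L_i\le c_i\le J_i$. Put $\tilde g_i=\prod_{j\le i}\{1-l_j/(\hat c_j-L_{j-1})\}$ and $\hat S_0=1$. Then (3) is maximized subject to (8) by*
$$\hat\kappa_i=\frac{\hat c_i-L_{i-1}}{\tilde g_{i-1}},\qquad \hat S_i=\hat S_{i-1}-\frac{e_i(\hat S_{i-1}-\hat\kappa_i)}{J_{i-1}-\hat c_i}.$$

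So the joint maximum likelihood estimator of the onset and lifetime distributions also needs only one run of pool-adjacent-violators.

## 4 Numerical examples

Take six equally weighted subjects in the following order: known cure, unknown status, event, unknown status, known cure, known cure. The first four form a block. With $c$ counted in subjects, (7) becomes $3c^2-19c+24=0$, so $c=(19-\sqrt{73})/6$. At the event, $0.591$ of the first subject is still at risk. The estimates after the event are $\widehat S^B=0.750$, $\widehat S^{ML}=0.782$ and $\widehat S^c=0.800$.

Next let $S(t)=1-t/2$ on $[0,1]$, $1-p=1/2$, $\bar G(t)=1/(1+4t)$ and $\pi=0.8$. For the cure rate $S(1)$, direct integration gives
$$V=\tfrac94-2\log2,\qquad \Delta=1.6-2\log 2+0.08\log6.$$

| Estimator of $S(1)=0.5$ | Limit | AMSE |
|---|---|---|
| $\widehat S^c$ | $2.1^{-1/2.2}=0.714$ | not applicable |
| $\widehat S^{ML}$ | 0.5 | at least 1.042 |
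| $\widehat S^B$ | 0.5 | 0.864 |
| $\widehat S^+$ | 0.5 | 0.685 |
| $\widehat S^0$ (requires constant $\pi$) | 0.5 | 0.507 |

## 5 Discussion

When $\pi$ is constant, the useful correction to Beran's risk set is asymptotically centered and takes both signs. Maximizing the likelihood over monotone $\pi$ produces only nonnegative corrections. This restores consistency, but leaves a bias of the same order as the standard error. For estimating $S$, the asymptotic comparison favors $\widehat S^+$.

Theorems 1 and 4 are exact for any positive weights and untied times. The limit theorems use an undersmoothing bandwidth and assume $\pi(b)<1$. We have not derived a limit law for the survival–sacrifice model, nor studied finite-sample risk. If the recorded time of a known cure is the recognition time itself, as with hospital discharge, the appropriate model is that of Betensky and Schoenfeld (2001).

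## Appendix

**Assumption 1.** For each covariate value, $F$ and $G$ are continuous and vanish at $0$, and $\pi$ is nondecreasing and right-continuous. At $x$, $1-p>0$ and $G$ is strictly increasing on $[0,\tau)$, where $\tau=\inf\{t:G(t)=1\}\le\infty$. The point $b\in(0,\tau)$ satisfies $0<\pi(b)<1$.

**Assumption 2.** Either there is no covariate and $r_n=\sqrt n$, or the following hold. The density $m$ of $X$ is positive and twice continuously differentiable near $x$. The first two covariate derivatives of $H^1$, $L$ and $U$ are bounded near $x$, uniformly in $t$. The kernel $K$ is a bounded symmetric density on $[-1,1]$. Finally, $nh\to\infty$, $nh^5\to0$ and $r_n^2=nh\,m(x)/\int K^2$.

We write $\hat H^1,\hat L,\hat U,\hat J,\hat R$ and $\hat\Pi(c,\cdot)$ for the sample quantities viewed as step functions of time. Let $\mathbb G$ be the Brownian bridge of the law of $(Y,D,C)$ given $X=x$. The smoothing bias is $O(h^2)=o(1/r_n)$ uniformly in $t$. The central limit theorem for kernel-weighted indicators (van der Vaart and Wellner, 1996, Section 2.11) therefore gives
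$$r_n(\hat H^1-H^1,\hat L-L,\hat U-U)\Rightarrow(\dot H^1,\dot L,\dot U) \tag{A.1}$$
in the supremum norm on $[0,\infty]$. The limits are $\mathbb G$ applied to the corresponding indicators. They are continuous, and constant on $[\tau,\infty]$. Put $\dot J=-\dot H^1-\dot U$.

**Proof of Proposition 1.** The best unrestricted choice is $\kappa_i=S_N$ if $l_i>0$ and $\kappa_i=0$ otherwise. What remains is the likelihood of a right-censored sample whose known cures are censored after $T_{(N)}$. Its maximizer is $\widehat S^c$. By (A.1), this estimator converges to $\exp(-\int_0^t dH^1/J)$. Now apply (1). ∎

**Proof of Theorem 1.** The derivative of (5) is the nonincreasing function
$$\psi_i(c)=\log\Big(1+\frac{l_i}{c-L_i}\Big)-\log\Big(1+\frac{u_i}{J_i-c}\Big).$$
Let $a$ and $a'$ index the first and last known cures, so that $\hat c_i=\hat\lambda$ for $i\ge a'$. Put $\tilde g_i=g_i$ for $i<a$, and $\tilde g_i=\tilde g_{i-1}\{1-l_i/(\hat c_i-L_{i-1})\}$ for $i\ge a$. Then $\tilde g_i=0$ for $i\ge a'$.

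*Step 1: optimality conditions.* We show that $g_{N-1}>0$ and that
$$\tilde g_i\le g_i,\quad\text{with equality if }\hat c_{i+1}>\hat c_i. \tag{A.2}$$
Only $a\le i<a'$ needs attention. Let $(j,k]\ni i$ be a maximal block on which $\hat c$ is constant, with level $c$.

Suppose $c<\hat\lambda$. If $c=L_k$, the last known cure $r\le k$ lies in the block and has $\psi_r(c)=+\infty$. Raising the block would then increase the objective. Hence $c>L_k$, the block can move in both directions, and $\sum_{j<r\le k}\psi_r(c)=0$. This is (7).

Whether or not $c<\hat\lambda$, we now have $c>L_i$. So the coordinates in $(j,i]$ can be lowered together. This gives $\sum_{j<r\le i}\psi_r(c)\ge0$, with all terms finite. Consequently
$$\rho_i:=\log(g_i/\tilde g_i)=\sum_{r=a}^i\psi_r(\hat c_r)$$
is nonnegative and vanishes at block ends, which proves (A.2).

The $r$th factor of $g$ vanishes only if $u_r>0$ and $\hat c_r=J_r=\hat\lambda$. For $r<N$ this forces $a\le r<a'$ and $\psi_r(\hat c_r)=-\infty$, which has been excluded. Thus $g_{N-1}>0$.

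*Step 2: the likelihood.* Induction on $i$, using the equality case of (A.2) for the second line, gives
$$\begin{aligned}(\hat S_i-\hat\kappa_i)g_{i-1}&=J_i+u_i-\hat c_i,&(\hat S_i-\hat\kappa_i)g_i&=J_i-\hat c_i,\\ \hat\kappa_i\tilde g_{i-1}&=\hat c_i-L_{i-1},&\hat\kappa_i\tilde g_i&=\hat c_i-L_i.\end{aligned}\tag{A.3}$$
In particular $\hat S_N-\hat\kappa_N=u_N/g_{N-1}\ge0$, so (4) holds. Moreover,
$$e_i=(\hat S_{i-1}-\hat S_i)g_{i-1},\quad l_i=\hat\kappa_i(\tilde g_{i-1}-\tilde g_i),\quad u_i=(\hat S_i-\hat\kappa_i)(g_{i-1}-g_i).$$
Let $(S,\kappa)$ be feasible, and put $d_i=g_i-\tilde g_i$, so that $d_0=0$. Apply $\log y\le y-1$ to each term of the log-likelihood ratio. Then add the nonnegative terms corresponding to zero weights and sum by parts:
$$\begin{aligned}\ell(S,\kappa)-\ell(\hat S,\hat\kappa)&\le\sum_i\{(S_{i-1}-S_i)g_{i-1}+\kappa_i(\tilde g_{i-1}-\tilde g_i)+(S_i-\kappa_i)(g_{i-1}-g_i)\}-1\\&=-(S_N-\kappa_N)g_N-\kappa_N\tilde g_N-\sum_{i\ge2}(\kappa_i-\kappa_{i-1})d_{i-1}.\end{aligned}\tag{A.4}$$
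This is at most zero by (A.2). Equality forces $S$ and $\hat S$ to have the same jumps at events. Since $g_{i-1}>0$, it also forbids any other jump of $S$. This proves (i).

*Step 3: the risk set.* Put $R_i=\hat\kappa_id_i$. By (A.3), $\hat S_ig_i=J_i-L_i+R_i$, which yields (2). To identify $R_i$, define for $0\le c<\hat\lambda$
$$\Gamma_j(c)=\frac{c-L_j}{\Pi_j(c)},\qquad Q_{ij}(c)=\Pi_i(c)\{\Gamma_j(c)-\Gamma_i(c)\}=L_i-L_j+(c-L_j)\Big\{\frac{\Pi_i(c)}{\Pi_j(c)}-1\Big\}.$$
Let $Q_i^-=\max_{j\le i}Q_{ij}$ and $Q_i^+=\max_{j\ge i}Q_{ij}$.

Neither maximum changes if $c-L_j$ is replaced by its positive part in the last expression. For $Q_i^-$, the replacement can only decrease a term, and a maximizing $j$ has $\Gamma_j\ge\Gamma_0=c\ge0$. For $Q_i^+$, the affected terms remain at most $Q_{ii}=0$. Each factor of $\Pi$ is nonincreasing in $c$. It follows that $Q_i^-$ is nonincreasing and $Q_i^+$ is nondecreasing.

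Suppose that $\hat c_k<\hat c_{k+1}$, that $c\in[\hat c_k,\hat c_{k+1}]$, and that $L_k<c<\hat\lambda$. Then $k$ maximizes $\Gamma_j(c)$. To see this, ignore the indices with $L_j\ge c$, for which $\Gamma_j\le0$. Recall that $\rho_k=0$, and that $\rho_r=0$ and $\psi_r\le0$ for $r<a$. Monotonicity of $\psi_r$ gives
$$\log\frac{\Gamma_k}{\Gamma_j}=\sum_{k<r\le j}\psi_r(c)\ge\rho_j\ge0\quad(j>k),\qquad \log\frac{\Gamma_j}{\Gamma_k}=\sum_{j<r\le k}\psi_r(c)\le-\rho_j\le0\quad(j<k).$$

Now let $i$ lie in the block $(j,k]$. If $\hat c_i=0$, then $Q_i^\pm(0)=0=R_i$. Otherwise $\hat c_i-L_j=\hat\kappa_ig_j$ by (A.2) and (A.3), so
$$Q_{ij}(\hat c_i)=L_i-\hat c_i+\hat\kappa_ig_i=R_i.$$
If $\hat c_i<\hat\lambda$, both $j$ and $k$ maximize $\Gamma(\hat c_i)$, and hence $Q_i^-(\hat c_i)=Q_i^+(\hat c_i)=R_i$. If $\hat c_i=\hat\lambda$, then $j$ maximizes $\Gamma(c)$ for $c$ near $\hat\lambda$, so $Q_i^+(c)\le Q_i^-(c)\to R_i$ as $c\uparrow\hat\lambda$. In every case, monotonicity gives
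$$\min\{Q_i^-(c),Q_i^+(c)\}\le R_i\le\max\{Q_i^-(c),Q_i^+(c)\},\qquad 0\le c<\hat\lambda, \tag{A.5}$$
and the infimum of the right side is $R_i$. This is (6). The choices $j=i$ and $c=0$ in (6) give the two bounds in (iii). ∎

**Proof of Theorem 2.**

*Step 1: the Gaussian decomposition.* The process $\chi(s)=\mathbf 1(C>s)/\bar G(s)$ is a martingale, independent of $(Y,D)$, with variance $1/\bar G(s)-1$. On a flat $I=(\alpha,\beta)$, put
$$\phi(s)=\frac{\mathbf 1(D\le\alpha)}{\kappa}-\frac{\mathbf 1(D>\alpha,\,Y>s)}{S(s)-\kappa},\qquad W_I(t)=\mathbb G\int_\alpha^t\phi\,d\chi .$$
Since $\mathrm E\phi^2=1/\kappa+1/(S-\kappa)$, the $W_I$ are independent Brownian motions in their clocks. Take $W^\circ=W_I-W_I(\beta)v_I/v_I(\beta)$ on $I$, omitting the last term if $\beta=\tau$.

Let $M_t(s)=\mathbf 1(Y>s)S(t)/S(s)$ for $s\le t$. The usual Kaplan–Meier expansion gives Beran's limit as $Z(t)=\mathbb G\int_0^t\chi\,dM_t$. Integration by parts turns this into the representation of Robins and Rotnitzky (1992),
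$$Z(t)=\mathbb G\Big[\mathbf 1(Y>t)+\int_0^t\{M_t(t)-M_t(s)\}\,d\chi(s)\Big].$$
For $s\in I$ with $s\le t$,
$$\mathrm E[\phi(s)\{M_t(t)-M_t(s)\}]=\frac{S(s)-S(t)}{S(s)-\kappa}=\gamma_t(s)\,\mathrm E\phi(s)^2,\qquad \gamma_t(s)=\kappa\Big\{1-\frac{S(t)}{S(s)}\Big\}_+ .$$
Thus $Z(t)-\int_I\gamma_t\,dW_I$ is independent of $W_I$. By parts, $\int_I\gamma_t\,dW_I$ equals $\mathcal I(W^\circ\mathbf 1_I)(t)$ plus, if $\beta<\tau$, a multiple of $W_I(\beta)$. The latter is independent of the bridge. Hence $Z^\perp=Z-\mathcal IW^\circ$ is independent of $W^\circ$. The integral over all flats exists because $\kappa\sigma$ is bounded on $[0,b]$.

*Step 2: expansion of $\Gamma$.* By Skorokhod's representation we may assume that (A.1) holds almost surely, and we argue along a fixed path. Continuity of the limit implies $\max_i w_i=o(1/r_n)$. Let $\hat\Gamma=(c-\hat L)/\hat\Pi$, and define
$$\Pi(c,s)=\exp\Big(-\int_0^s\frac{dU}{J-c}\Big),\qquad \Gamma(c,s)=\frac{c-L(s)}{\Pi(c,s)},\qquad c_0(s)=L(s)+\kappa(s)\bar G(s).$$
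The function $c_0(s)=\int_{[0,s]}\bar G\,d\kappa$ increases to $\lambda$. By (1),
$$d_s\Gamma(c,s)=\frac{S(s)\{c-c_0(s)\}}{\Pi(c,s)\{J(s)-c\}}\,dG(s).$$
Therefore $\Gamma(c_0(t),\cdot)$ is maximal exactly on the closure of $\{s<\tau:\kappa(s)=\kappa(t)\}$.

Consider a rectangle $[0,\bar c]\times[0,s_0]$ with $\bar c<J(s_0)$, where $s_0=\infty$ is allowed. On it,
$$\log\hat\Pi(c,s)=-\int_0^s \frac{d\hat U}{\hat J-c}+O(\max_i w_i).$$
By (A.1) and integration by parts, $r_n(\hat\Gamma-\Gamma)$ converges uniformly on the rectangle to a continuous function. In particular, if $r_n(c_n-c)\to z$ and $c>L(s)$,
$$r_n\log\frac{\hat\Gamma(c_n,s)}{\Gamma(c,s)}\to\frac{z-\dot L(s)}{c-L(s)}+\int_0^s\frac{d\dot U}{J-c}-\int_0^s\frac{\dot J-z}{(J-c)^2}\,dU. \tag{A.6}$$

Let $c$ be the value of $c_0$ on a flat $I$, and put $z_I=\mathbb G\mathbf 1\{D\le\min(\alpha,C)\}$. On $I$ we have $c-L=\kappa\bar G$ and $J-c=(S-\kappa)\bar G$. Since $P(D\in I)=0$, also
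$$z_I-\dot L(s)=\mathbb G\mathbf 1(D\le\alpha,\,C>s),\qquad \dot J(s)-z_I=\mathbb G\mathbf 1(D>\alpha,\,Y>s,\,C>s).$$
Substitute these with $z=z_I-y$. On $I$, the right side of (A.6) becomes
$$\text{constant}+W_I(s)-y\,v_I(s). \tag{A.7}$$
If $\beta=\tau$, then $c=\lambda$ and $z_I=\dot L(\infty)$. In that case (A.7) applies to $c_n=\hat\lambda-y/r_n$.

*Step 3: the tail.* Suppose $c_0(b)=\lambda$, so that there is a flat $I=(\alpha,\tau)$ with $\alpha\le b$. Fix $y>0$ and let $c_n=\hat\lambda-y/r_n$. We claim that, for $s_0$ close enough to $\tau$ and all large $n$,
$$\sup_{s\ge s_0}\hat\Gamma(c_n,s)\le\hat\Gamma(c_n,b). \tag{A.8}$$

Put $\theta=\min(\kappa,1-p-\kappa)>0$ and $\eta=\theta y/(10\kappa)$. The limiting errors of the tail functions $\hat\lambda-\hat L$, $\hat J-\hat\lambda$ and $\hat U(\infty)-\hat U$ vanish on $[\tau,\infty]$. So for $s_0$ near $\tau$ and large $n$, these errors are at most $\eta/r_n$ on $[s_0,\infty]$. It follows that $\hat\Gamma(c_n,s)<0$ for $s\ge\tau$, and that $\hat J-c_n\ge J-\lambda\ge\theta\bar G$ on $[s_0,\tau)$.

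Take $s\in[s_0,\tau)$ with $\hat\Gamma(c_n,s)>0$. Using $\log(1+u)\le u$ and integration by parts, for large $n$,
$$\begin{aligned}\log\frac{\hat\Pi(c_n,s_0)}{\hat\Pi(c_n,s)}&\le\int_{s_0}^s\frac{d\hat U}{J-\lambda}\le\log\frac{\bar G(s_0)}{\bar G(s)}+\frac{2\eta}{r_n\theta\bar G(s)},\\ \log\frac{c_n-\hat L(s)}{c_n-\hat L(s_0)}&\le\log\frac{\bar G(s)}{\bar G(s_0)}-\frac{y-\eta}{r_n\kappa\bar G(s)}+\frac{y+2\eta}{r_n\kappa\bar G(s_0)}.\end{aligned}$$
In the sum of these bounds the coefficient of $1/\bar G(s)$ is negative. Hence
$$r_n\log\frac{\hat\Gamma(c_n,s)}{\hat\Gamma(c_n,s_0)}\le\frac{5\eta}{\theta\bar G(s_0)}=\frac{y}{2\kappa\bar G(s_0)}\le\frac y2v_I(s_0)+\frac{y}{2\kappa\bar G(\alpha)}.$$
Combine this with (A.7) between $b$ and $s_0$. Uniformly in $s$, the upper limit of $r_n\log\{\hat\Gamma(c_n,s)/\hat\Gamma(c_n,b)\}$ is at most $W_I(s_0)-yv_I(s_0)/2$ plus a term free of $s_0$. This tends to $-\infty$ as $s_0\uparrow\tau$, which proves (A.8).

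For $s>b$, the ratio $\hat\Gamma(c,s)/\hat\Gamma(c,b)$ is nondecreasing in $c$ on $c>\hat L(s)$. Also $\hat\Gamma(c,0)=c\ge0$. So for every $c\in[0,c_n]$, the maximum of $\hat\Gamma(c,\cdot)$ is attained on $[0,s_0]$.

*Step 4: the limit of $r_n\hat R$.* For $t\le b$, use (A.5) with $c=\min\{c_0(t),\hat\lambda-1/r_n\}$, which equals $c_0(t)+O(1/r_n)$ uniformly in $t$. Take $s_0=\infty$ if $c_0(b)<\lambda$, and take $s_0$ from Step 3 otherwise. Since $t$ maximizes $\Gamma(c_0(t),\cdot)$, Step 2 gives
$$\sup_{t\le b}r_n\hat R(t)=O(1). \tag{A.9}$$

Next let $t_n\to t\in(0,b)$, where $t$ is neither a jump of $\kappa$ nor an endpoint of a maximal interval of constancy of positive length. Only countably many $t$ are excluded. We claim that
$$r_n\hat R(t_n)\to\kappa(t)\bar G(t)\{W^*(t)-W^\circ(t)\}. \tag{A.10}$$

If $\kappa(t)=0$, this follows from $\hat R(t_n)\le\hat L(t_n)=o(1/r_n)$.

If $\kappa(t)>0$ and $t$ is in no flat, then $c_0(t)<\lambda$ and $t$ is the unique maximizer of $\Gamma(c_0(t),\cdot)$. Take $c_n=c_0(t_n)$. The maximizers $s_n$ of $\hat\Gamma(c_n,\cdot)$ tend to $t$. Since $t_n$ maximizes $\Gamma(c_n,\cdot)$, (A.5) gives
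$$r_n\hat R(t_n)\le r_n(\hat\Gamma-\Gamma)(c_n,s_n)-r_n(\hat\Gamma-\Gamma)(c_n,t_n)\to0.$$

Finally let $t$ lie in a flat $I$. Let $y$ be the slope of a supporting line of the concave majorant of $W_I$ at $v_I(t)$. If $\beta=\tau$, then $y>0$ because Brownian motion is unbounded above, and so $W_I-yv_I\to-\infty$. In either case the line touches $W_I$ at a point $\le t$ and at a point $\ge t$. Hence the maxima of $W_I-yv_I$ to the left and to the right of $t$ both exceed its value at $t$ by $W^*(t)-W^\circ(t)$.

If $\beta<\tau$, take $c_n=c_0(t)+(z_I-y)/r_n$ and $s_0=\infty$. If $\beta=\tau$, take $c_n=\hat\lambda-y/r_n$ and an $s_0$ that satisfies (A.8) and lies beyond the touching points. Recall that if $r_n(f_n-f)\to\dot f$ uniformly on a compact set, with $f$ and $\dot f$ continuous, then $r_n(\max f_n-\max f)$ tends to the maximum of $\dot f$ over the maximizers of $f$. Apply this on each side of $t$, using (A.7) and $\Pi\Gamma=\kappa\bar G$. After multiplication by $r_n$, both bounds in (A.5) converge to the right side of (A.10).

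*Step 5: conclusion.* From (2) and (A.9), uniformly on $[0,b]$,
$$r_n\log\frac{\widehat S^{ML}(t)}{\widehat S^B(t)}=\int_0^t\frac{r_n\hat R(s-)}{S(s)^2\bar G(s)^2}\,d\hat H^1(s)+o(1). \tag{A.11}$$
The integrands are uniformly bounded. By (A.10), they converge continuously outside an $H^1$-null set. Since $\hat H^1\to H^1$, the integral tends to $\int_0^t\kappa(W^*-W^\circ)\,dF/S^2$. The convergence is uniform in $t$, because the integrals are monotone and the limit is continuous. Thus $r_n(\widehat S^{ML}-\widehat S^B)\to\mathcal I(W^*-W^\circ)$, and Step 1 finishes the proof. ∎

**Proof of Corollary 1.** The case $\Delta(t)=0$ is immediate from Theorem 2. For the other case we need the marginal law of the concave majorant. It is known (see Carolan and Dykstra, 2001), and we include a short derivation.

Let $W$ be a Brownian motion on $[0,\infty)$. Fix $y>0$ and condition on $W(1)=y-q$, with $q>0$. A line through $(1,y)$ lies above $W$ exactly when its slope and its intercept exceed two thresholds, determined by the path after and before time 1. By the linear boundary crossing formulas, these thresholds are independent exponential variables of rate $2q$. Slope and intercept sum to $y$. So the majorant at time 1 exceeds $y$ with probability
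$$1-\Phi(y)+\int_0^\infty(1+2qy)e^{-2qy}\varphi(y-q)\,dq=2(1-y^2)\{1-\Phi(y)\}+2y\varphi(y).$$
Its density is therefore $4y\{1-\Phi(y)\}$, with mean $\frac83\varphi(0)$ and second moment $\frac32$. Brownian scaling and the map $W\mapsto(1-u)W\{u/(1-u)\}$ send majorizing lines to majorizing lines. Hence $W^*(s)/\sigma(s)$ has this law on every flat.

For $s<s'$ in the same flat, concavity gives $W^*(s)\ge W^*(s')v_I(s)/v_I(s')$. Thus
$$\mathrm E\,W^*(s)W^*(s')\ge\frac32\,\frac{v_I(s)}{v_I(s')}\,\sigma^2(s')=\frac32\,\mathrm E\,W^\circ(s)W^\circ(s').$$
For points in different flats, the left side is nonnegative and the right side is zero. Integrating gives $\mathrm E\{\mathcal IW^*(t)\}^2\ge\frac32\Delta(t)$. Adding $\operatorname{Var}Z^\perp(t)=V(t)-\Delta(t)$ proves the bound. ∎

**Proof of Theorem 3.**

(i) There is one flat, $I=(0,\tau)$. Step 1 of the proof of Theorem 2 gives $\Delta(t)=\int\gamma_t^2\,dv_I$, which is the stated formula. Telescoping shows that $\{\widehat S^0(T_{(i)})-\hat\lambda\}\Pi_i(\hat\lambda)=J_i-\hat\lambda$. So $\widehat S^0$ has the form (2) with $R_i=Q_{i0}(\hat\lambda)$. By (A.7) with $y=0$, this correction multiplied by $r_n$ tends to $-\kappa\bar GW^\circ$ uniformly on $[0,b]$. As in (A.11), it follows that $r_n(\widehat S^0-S)\Rightarrow Z^\perp$, jointly with Beran's limit. The limit for $\widehat S^+(t)$ is then $Z^\perp(t)+\{\mathcal IW^\circ(t)\}_+$. Its second moment is $V(t)-\Delta(t)+\Delta(t)/2$.

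(ii) Right-continuity and $\pi(b)<1$ give $J(b)>\lambda$. Hence $\widehat S^0(t)$ converges to
$$S^0(t)=1-\int_0^t \frac{dH^1(s)}{\Pi(\lambda,s)}.$$
By (1), $\bar G(s)=\exp\{-\int_0^s dU/(J-c_0)\}$. Since $c_0\le\lambda$, we get $\Pi(\lambda,\cdot)\le\bar G$, and so $S^0(t)\le S(t)$ for every monotone $\pi$. If $\pi$ is not constant, then $c_0<\lambda$ near zero, and the inequality is strict.

(iii) By Helly's theorem it suffices to consider subsequences along which $\pi_n\to\pi$ almost everywhere. We may also assume that $r_n\{S(t)-S_n^0(t)\}\to\mu$, where $S_n^0$ is the function $S^0$ for $\pi_n$. By (ii), $\mu\in[0,\infty]$.

The subdistributions converge in total variation, and the triangular-array form of (A.1) holds with centering at the $n$th law. Both estimators are built from Kaplan–Meier functionals whose risk sets are bounded away from zero on $[0,b]$, uniformly in $n$. Their linear expansions therefore hold along the sequence. Thus $r_n(\widehat S^B-S,\widehat S^0-S_n^0)$ has the same limit as under the fixed function $\pi$.

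If $\pi$ is not constant, then $\widehat S^+(t)=\widehat S^B(t)$ with probability tending to one. If it is constant, the limit for $\widehat S^+(t)$ is $Z^\perp(t)+\max(A,-\mu)$, where $A=\mathcal IW^\circ(t)$, and $A=0$ if $\pi=0$. Now $|\max(A,-\mu)|\le|A|$, and $P\{|Z^\perp(t)+a|\ge z\}$ is nondecreasing in $|a|$. Conditioning on $A$ and applying the portmanteau theorem gives the claim. ∎

**Proof of Theorem 4.** The case $\hat\lambda=1$ is trivial. Otherwise let $k$ be the last index with $l_k=0$. Then $\hat c_i\ge\hat\lambda$ for all $i$, with equality for $i\ge k$, and $J_i>\hat\lambda$ for $i<k$.

For $i<k$, $\psi_i(\hat c_i)$ is finite. If it were $+\infty$, then $\hat c_i=L_i=\hat\lambda$, and raising the part of its block up to $i$ would increase the objective. If it were $-\infty$, then $\hat c_i=J_i>\hat\lambda$, and lowering the part of its block from $i$ onwards would do so. Since also $L_i<\hat\lambda$ for $k<i<N$, we get $\tilde g_{N-1}>0$.

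The constraints on $c_1,\dots,c_{k-1}$ reduce to $c_i\ge c_{i+1}$ and $c_i\le J_i$. They are linear, so there are Karush–Kuhn–Tucker multipliers $\omega_i,\mu_i\ge0$, with $\omega_0=0$, such that
$$\psi_i(\hat c_i)+\omega_i-\omega_{i-1}-\mu_i=0,\qquad \omega_i(\hat c_i-\hat c_{i+1})=\mu_i(J_i-\hat c_i)=0.$$
Put $g_i=\tilde g_ie^{-\omega_i}$ for $i<k$ and $g_i=0$ for $i\ge k$. Then $g_i\le\tilde g_i$, with equality if $i=0$ or $\hat c_{i+1}<\hat c_i$. For $i<k$,
$$g_i/g_{i-1}=\{1-u_i/(J_{i-1}-\hat c_i)\}e^{-\mu_i},$$
so $g$ is nonincreasing.

Starting from $\hat c_0=\hat\kappa_0=1$, induction gives $(\hat S_{i-1}-\hat\kappa_i)g_{i-1}=J_{i-1}-\hat c_i$, then $e_i=(\hat S_{i-1}-\hat S_i)g_{i-1}$, and then (A.3). The factor $e^{-\mu_i}$ has no effect, because it differs from one only when $J_i-\hat c_i=0$.

These identities show that $\hat S$ and $\hat\kappa$ are nonincreasing and that $\hat\kappa_i\le\hat S_i$ for $i\le k$. Both sequences are constant after $k$, so (8) holds. Inequality (A.4) now follows as before. Its right side is nonpositive, since $d_{i-1}\le0$ and $\kappa_i-\kappa_{i-1}\le0$. ∎
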